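\documentclass{amsart}
\usepackage{amssymb,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\mathrm{osc}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Law}{Law}

\begin{document}
\title[Sequential Monte Carlo without local mixing]{Sharp error bounds for annealed sequential Monte Carlo without local mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

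\begin{abstract}
We study annealed sequential Monte Carlo for a Gibbs measure at a low temperature~$\eta$, when each particle makes a single Metropolis step at each of $O(\log(1/\eta))$ levels.
For targets that do not concentrate at one point, we prove matching upper and lower bounds on the error in terms of the collision probabilities of the target at each length scale.
They apply to every real analytic energy on the torus, among others, and use no mixing between or within energy valleys.
If the energy grows like a power of the distance to finitely many points, manifolds or regular fractals, then $O(\delta^{-2}\log^2(1/\eta))$ evaluations of the energy give accuracy~$\delta$, with Gaussian tails.
No annealing schedule improves this order in the limit of many particles.
The bound of Han, Iyer and Slep\v cev for nondegenerate wells was about $\delta^{-2}\eta^{-4}$ units of time of an exactly simulated diffusion.
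\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper finds the order of the error of annealed sequential Monte Carlo (ASMC) at low temperatures, when each particle takes one Metropolis step per level.
For a large class of multimodal energies, the resulting number of function evaluations is quadratic in the logarithm of the inverse temperature.
Section~\ref{s:informal} describes the results informally, and Section~\ref{s:lit} relates them to earlier work.
Precise statements are in Section~\ref{s:results}.

\subsection{Informal statement of main results}\label{s:informal}

Let $\X$ be $\R^d$ or the torus $\T^d=\R^d/\mathbb Z^d$.
An energy $U\colon\X\to[0,\infty)$ and a temperature $\epsilon>0$ determine the Gibbs density
\[
  \pi_\epsilon=\frac{e^{-U/\epsilon}}{Z_\epsilon},\qquad Z_\epsilon=\int_\X e^{-U/\epsilon}\,dx .
\]
We identify densities with measures, and write $\nu(f)=\int f\,d\nu$ and $\|h\|_\osc=\sup h-\inf h$.
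ASMC carries $N$ particles through temperatures $1=\eta_1>\dots>\eta_M=\eta$.
At each level it resamples them with importance weights and then moves them with a Markov kernel.
Its output $x^1,\dots,x^N$ is judged by the random error
\begin{equation}\label{e:err}
  \Err(h)=\frac1N\sum_{i=1}^N h(x^i)-\pi_\eta(h).
\end{equation}

Han, Iyer and Slep\v cev~\cite{HIS} consider a $C^6$ Morse function on $\T^d$ with two wells of comparable mass, joined by a unique lowest saddle, and they sketch an extension to more wells.
Their particles follow the Langevin diffusion
\begin{equation}\label{e:langevin}
  dY_t=-\nabla U(Y_t)\,dt+\sqrt{2\epsilon}\,dW_t
\end{equation}
at each level.
They prove $\|\Err(h)\|_{L^2(\Prob)}\le\delta\|h\|_\osc$ using $M\asymp1/\eta$ levels, $N\asymp M^2/\delta^2$ particles, and a time per level that grows faster than $1/\eta$.
The total time is about $\delta^{-2}\eta^{-4}$ for wells of equal depth.
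They leave the computational complexity of a discretized algorithm as an open problem.

The following is a special case of our results.

\begin{theorem}\label{t:intro}
Let $U\in C^2(\T^d)$ have minimum $0$ and satisfy $\pi_\epsilon(U)=O(\epsilon)$ as $\epsilon\to0$.
The latter holds whenever $U$ is real analytic.
For $\eta\le1/2$, run ASMC from $N$ uniform points through $M\asymp\log(1/\eta)$ temperatures in geometric progression, with ratio close enough to $1$.
At level $k$ make one step of random walk Metropolis, or of the Metropolis adjusted Langevin algorithm, with noise of size a small fixed multiple of $\sqrt{\eta_k}$.
\begin{enumerate}
\item Suppose $\pi_\eta$ gives mass at least $\rho$ to each of two sets at distance at least $\rho$, and let $X,X'$ be independent samples from $\pi_\eta$.
For $N$ above an explicit threshold,
\[
  \sup_{\|h\|_\osc\le1}\E\Err(h)^2\asymp
  \frac1N\sum_{k=1}^M\Big(1+\frac{Z_{\eta_k}}{\eta_k^{d/2}}\,\Prob\big(|X-X'|\le\sqrt{\eta_k}\big)\Big).
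\]
\item Suppose the global minimizers of $U$ form finitely many disjoint closed submanifolds of dimensions in $\{0,\dots,d-1\}$, along which the Hessian is nondegenerate in the normal directions.
Then $\pi_\epsilon(U)=O(\epsilon)$ holds automatically.
For $\delta,\vartheta\in(0,1)$ and $N\ge C\delta^{-2}\log(1/\eta)\log(2/\vartheta)$, every bounded $h$ satisfies
\[
  \|\Err(h)\|_{L^2(\Prob)}\le\delta\|h\|_\osc,\qquad
  \Prob\big(|\Err(h)|>\delta\|h\|_\osc\big)\le\vartheta .
\]
\end{enumerate}
The constants depend on $U$, the step size and, in~(1), on $\rho$, but not on $\eta$.
The same conclusions hold if each step is replaced by~\eqref{e:langevin} run for unit time.
\end{theorem}

Part~(2) covers all energies of~\cite{HIS}, at a cost of $O(\delta^{-2}\log^2(1/\eta))$ evaluations of~$U$.
It assumes nothing about saddles, other local minima, or the masses of the wells.
It also covers manifolds of minimizers.
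There the moves need at least order $1/\eta$ steps to equilibrate within a single valley, so an argument that waits for local equilibrium cannot give such a bound.
Part~(1) identifies the energies for which this form of ASMC is slower, and by how much.

The proof runs the annealing backwards.
Start a point from the target and apply the moves in order of increasing temperature, with no weights.
The error of ASMC is governed by the density of this \emph{heating chain} relative to the Gibbs measures.
Its step lengths grow geometrically, so on reaching temperature $\epsilon$ it has travelled only a distance $O(\sqrt\epsilon)$.
Its last accepted steps smooth its law on that same scale.
Its law can therefore be compared with the target blurred at scale $\sqrt\epsilon$, and this comparison involves no eigenvalues.

\subsection{Literature review}\label{s:lit}

\emph{Low temperature bounds.}
The closest work is~\cite{HIS}, from which we take the problem and the algorithm, though not the schedule.
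Han~\cite{Han} extends that result to $\R^d$, with time complexity about $\eta^{-7}$ and polynomial dependence on the inverse failure probability.
For annealed importance sampling~\cite{Neal}, Agarwal, Iyer, Jameson, Son and Wimmer~\cite{AIJSW} obtain time complexity about $\delta^{-2}\eta^{-2}$ on the torus, and Son~\cite{SonAIS} obtains the same on $\R^d$.
These are the best earlier bounds of this type that we know.
They concern exact diffusions and Morse energies.
For discrete moves, Son~\cite{SonPT} bounds the spectral gap of parallel tempering with Metropolis random walks below by a multiple of $\eta^{11}$.
\smallskip

\emph{Sequential Monte Carlo under local mixing.}
The general sampler is described in~\cite{DDJ}.
Bounds for multimodal targets are due to Eberle and Marinelli~\cite{EM}, Schweizer~\cite{SchMulti}, Paulin, Jasra and Thiery~\cite{PJT}, Mathews and Schmidler~\cite{MS}, and Lee and Santana-Gijzen~\cite{LS}.
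All rely on mixing within the pieces of a partition or a mixture.
For targets concentrating near a manifold, slow motion along the manifold has motivated specially designed kernels~\cite{AGT}.
\smallskip

\emph{Schedules.}
Temperatures in geometric progression are standard for log-concave targets~\cite{LV,LCV}.
(The schedule called geometric in~\cite{HIS} is different: there the inverse temperatures are equally spaced.)
Under idealized mixing assumptions, the cost of annealing is related to the square of a length of the path of measures~\cite{Syed}.
This suggests the order $\log^2(1/\eta)$, which we prove for kernels that are far from mixing.
\smallskip

\emph{Tools.}
We use the martingale decomposition of Del Moral~\cite{DM}.
Variance bounds linear in the number of levels appear in~\cite{CDG,SchStab}, and concentration inequalities in~\cite{DR}.
Lemma~\ref{l:particle} is a variant of these, based on an inequality of Pinelis~\cite{Pin}.
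Time reversal of an annealing chain underlies~\cite{Crooks,Neal}.
The splitting in Lemma~\ref{l:smoothing} is related to drift and minorization arguments for Feynman--Kac semigroups~\cite{Whi}.
To our knowledge, the new ingredient is the two-sided comparison of these semigroups with the small scale geometry of the target.

\subsection*{Plan of the paper}
Section~\ref{s:results} contains the assumptions and results.
Section~\ref{s:mainproof} states five lemmas and deduces the main theorem from them.
Section~\ref{s:schedules} proves the lower bound for arbitrary schedules.
The lemmas are proved in Sections~\ref{s:particle} and~\ref{s:heating}.
Section~\ref{s:verify} checks the assumptions for concrete moves and energies.

\section{Main results}\label{s:results}

We write $|x-y|$ for the distance in $\X$, $B(x,R)$ for the closed ball, and $|F|$ for the volume of a set.
All sets and functions are Borel.
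The energy is nonnegative, and $\int e^{-U}dx<\infty$.

\subsection{The algorithm}\label{s:algorithm}

Given a schedule $1=\eta_1>\dots>\eta_M=\eta$, abbreviate $\pi_k=\pi_{\eta_k}$, and let $P_k$ be a Markov kernel preserving $\pi_k$.
The symbol $\pi_0$ denotes an initial probability density, which must satisfy
\begin{equation}\label{e:init}
  \pi_1\le C_0\pi_0 .
\end{equation}
On $\T^d$ we take the uniform density.
On $\R^d$, a multiple of $(1+|x|)^{-d-1}$ works whenever $U$ grows at least linearly.

\medskip
\noindent\textbf{Algorithm (ASMC).}
\begin{enumerate}
\item Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$.
\item For $k=0,\dots,M-1$, do the following independently for each $i\le N$.
Select an index $j$ with probability proportional to $\pi_{k+1}(x_k^j)/\pi_k(x_k^j)$, and draw $x_{k+1}^i$ from $P_{k+1}(x_k^j,\cdot)$.
\item Return the points $x^i=x_M^i$.
\end{enumerate}
\medskip

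The normalizing constants cancel in the selection probabilities.
Apart from the initialization, this is Algorithm~1 of~\cite{HIS}.

\subsection{ASMC for a general energy function}

We make one assumption on the energy and one on the moves.

\begin{assumption}\label{a:energy}
There is $C_E\ge1$ such that $\pi_\epsilon(U)\le C_E\,\epsilon$ for all $\epsilon\in[\eta,1]$.
\end{assumption}

Jensen's inequality gives
\begin{equation}\label{e:jensen}
  \exp\Big(\frac{\pi_\epsilon(U)}{2\epsilon}\Big)\le\pi_\epsilon\big(e^{U/(2\epsilon)}\big)=\frac{Z_{2\epsilon}}{Z_\epsilon},
\end{equation}
so it suffices that the last ratio be bounded.
If $U$ is real analytic on $\T^d$ with minimum~$0$, then $Z_\epsilon\sim c\,\epsilon^{\kappa}\log^j(1/\epsilon)$ as $\epsilon\to0$, for some $c>0$ and $\kappa,j\ge0$ (see~\cite[Chapter~7]{AGV}).
Thus Assumption~\ref{a:energy} holds for all such $U$, with $C_E$ independent of $\eta$.

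Fix $\alpha\ge1$.
The moves at temperature $\epsilon$ will have length of order
\[
  \ell_\epsilon=\epsilon^{1/\alpha},\qquad\text{and we write}\quad \ell_k=\ell_{\eta_k}.
\]
The diffusion~\eqref{e:langevin} corresponds to $\alpha=2$.

\begin{assumption}\label{a:moves}
There are $\Gamma\ge1$ and $a\in(0,1]$ with the following property.
For each $\epsilon\in[\eta,1]$, the Markov kernel $P_\epsilon(x,dy)$ is the sum of a nonnegative multiple of $\delta_x$ and a part with density $p_\epsilon(x,y)$, and for all $x,y\in\X$,
\begin{gather}
  \pi_\epsilon(x)p_\epsilon(x,y)=\pi_\epsilon(y)p_\epsilon(y,x),\label{e:balance}\\
  p_\epsilon(x,y)\le\frac{\Gamma}{\ell_\epsilon^d}\exp\Big(-\frac{|x-y|^2}{\Gamma\ell_\epsilon^2}+\frac{U(x)-U(y)}{2\epsilon}\Big),\label{e:gauss}\\
  \int_\X p_\epsilon(x,z)\,dz\ge a\quad\text{if}\quad U(x)\le(2C_E+1)\epsilon.\label{e:accept}
\end{gather}
\end{assumption}

These conditions concern a single step: it is reversible, it is short, and from points of low energy it is accepted with probability at least $a$.
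We check them for three kernels.
Fix $\tau>0$, and let $\xi$ be a standard Gaussian vector.
\begin{itemize}
\item \emph{RWM} is one Metropolis step with proposal $x+\sqrt{2\tau}\,\ell_\epsilon\xi$.
\item \emph{MALA} is one Metropolis--Hastings step with proposal $x-\tau\nabla U(x)+\sqrt{2\tau\epsilon}\,\xi$.
\item The \emph{Langevin kernel} runs~\eqref{e:langevin} for time $\tau$.
\end{itemize}
On the torus, the move is made in $\R^d$ for the periodic extension of $U$ and then projected.

\begin{proposition}\label{p:moves}
RWM satisfies Assumption~\ref{a:moves} if, for some $C_1$ and all $\epsilon\in(0,1]$,
\begin{equation}\label{e:rough}
  U(x)\le(2C_E+1)\epsilon\ \text{ and }\ |x-y|\le\ell_\epsilon\quad\text{imply}\quad U(y)\le C_1\epsilon .
\end{equation}
If $U\in C^2$, $\|\nabla^2U\|\le\Lambda$ and $\alpha=2$, then all three kernels satisfy it, provided $\tau\Lambda\le1$ in the case of MALA.
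The constants $\Gamma,a$ depend only on $d,\tau,C_E$, and on $C_1$ or $\Lambda$ respectively.
\end{proposition}

We use schedules for which, with a fixed $\lambda>1$,
\begin{equation}\label{e:schedule}
  \lambda\le\frac{\eta_k}{\eta_{k+1}}\le\lambda_*:=\Big(1+\frac a2\Big)^{1/C_E},\qquad 1\le k<M .
\end{equation}
For $\eta\le1/2$, one such schedule, with $\lambda=\sqrt{\lambda_*}$, is
\begin{equation}\label{e:geometric}
  M=1+\Big\lceil\frac{\log(1/\eta)}{\log\lambda_*}\Big\rceil,\qquad \eta_k=\eta^{(k-1)/(M-1)} .
\end{equation}
The error is described by two geometric quantities.
Put $W_k=Z_{\eta_k}/\ell_k^d$ and
\begin{align}
  \V_2&=\sum_{k=1}^M\Big(1+W_k\,(\pi_\eta\otimes\pi_\eta)\{|x-y|\le\ell_k\}\Big),\label{e:V2}\\
  \V_\infty&=\sum_{k=1}^M\Big(1+W_k\max_{k\le n\le M}\ \sup_{x\in\X}\pi_n\big(B(x,\ell_k)\big)\Big).\label{e:Vinf}
\end{align}
Note that $M\le\V_2\le\V_\infty$.
For the lower bounds, we call $\pi_\eta$ \emph{$\rho$-separated} if there are sets $\Omega_1,\Omega_2$ with $\pi_\eta(\Omega_i)\ge\rho$ and $\dist(\Omega_1,\Omega_2)\ge\rho$.
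In that case we use the test functions
\begin{equation}\label{e:hi}
  h_i=\big(1-2\rho^{-1}\dist(\cdot,\Omega_i)\big)_+,\qquad i=1,2 .
\end{equation}

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:energy} and~\ref{a:moves}, and conditions~\eqref{e:init} and~\eqref{e:schedule}, hold.
Run ASMC with $P_k=P_{\eta_k}$.
There are $C,c>0$, depending only on $d,\alpha,C_E,\Gamma,a,\lambda$ and $C_0$, such that the following hold whenever $\|h\|_\osc\le1$.
\begin{enumerate}
\item For all $N\ge1$ and $\delta>0$,
\[
  \Prob\big(|\Err(h)|\ge\delta\big)\le2\exp\Big(-\frac{cN\delta^2}{\V_\infty}\Big),\qquad
  \|\Law(x^1)-\pi_\eta\|_{\mathrm{TV}}\le\frac{C\V_\infty}{N}.
\]
\item If $N\ge C\V_\infty$, then $\E\Err(h)^2\le C\V_2/N$.
\item If $\pi_\eta$ is $\rho$-separated and $N\ge C'\V_\infty^2/\V_2$, then
\[
  \max_{i=1,2}\E\Err(h_i)^2\ge\frac{c'\V_2}{N}.
\]
Here $C',c'>0$ may also depend on $\rho$ and on $\int e^{-U}dx$.
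\end{enumerate}
\end{theorem}

We prove Theorem~\ref{t:main} in Section~\ref{s:mainproof}.

\subsection{ASMC for energies with a regular set of minimizers}

Let $0\le m<d$.
We call $U$ \emph{$(\alpha,m)$-regular} if there is $C_U$ such that, for all $\epsilon\in(0,2]$, $x\in\X$ and $R\in(0,1]$,
\begin{equation}\label{e:regular}
  C_U^{-1}\epsilon^{(d-m)/\alpha}\le Z_\epsilon\le C_U\epsilon^{(d-m)/\alpha},\qquad
  \pi_\epsilon\big(B(x,R)\big)\le C_UR^m .
\end{equation}
By~\eqref{e:jensen}, this implies Assumption~\ref{a:energy} with $C_E$ independent of $\eta$.

Recall that a compact set is \emph{Ahlfors regular} of dimension $m$ if it carries a measure giving mass comparable to $r^m$ to every ball of radius $r\le1$ centered on the set.
Finite sets, closed $C^1$ submanifolds and the middle thirds Cantor set are examples.
The next result requires no continuity of $U$.

\begin{proposition}\label{p:growth}
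Let $S$ be a nonempty finite union of compact Ahlfors regular sets, the largest of whose dimensions is $m<d$.
Suppose $U$ is locally bounded, is comparable to $\dist(\cdot,S)^\alpha$ on a neighborhood of $S$, and is bounded away from $0$ outside that neighborhood.
If $\X=\R^d$, suppose also that $\liminf_{|x|\to\infty}U(x)/|x|>0$.
Then $U$ is $(\alpha,m)$-regular and satisfies~\eqref{e:rough}.
If $S$ has more than one point, there is $\rho>0$ such that $\pi_\eta$ is $\rho$-separated for all $\eta\le1$.
\end{proposition}

\begin{corollary}\label{c:regular}
Let $U$ be $(\alpha,m)$-regular, and suppose that Assumption~\ref{a:moves} and~\eqref{e:init} hold.
Let $\eta\le1/2$, and use the schedule~\eqref{e:geometric} with $P_k=P_{\eta_k}$.
If $\delta,\vartheta\in(0,1)$ and
\[
  N\ge\frac{C\log(1/\eta)\log(2/\vartheta)}{\delta^2},
\]
then every $h$ with $\|h\|_\osc\le1$ satisfies $\E\Err(h)^2\le\delta^2$ and $\Prob(|\Err(h)|\ge\delta)\le\vartheta$.
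If $\pi_\eta$ is $\rho$-separated, then
\[
  \sup_{\|h\|_\osc\le1}\E\Err(h)^2\asymp\frac{\log(1/\eta)}N\qquad\text{for all }N\ge C'\log(1/\eta).
\]
The constants depend only on $C_U$ and the parameters listed in Theorem~\ref{t:main}.
\end{corollary}

\begin{proof}
By~\eqref{e:regular}, $W_k\le C_U\ell_k^{-m}$ and $\pi_n(B(x,\ell_k))\le C_U\ell_k^m$.
Hence $M\le\V_2\le\V_\infty\le(1+C_U^2)M$, and Theorem~\ref{t:main} applies.
\end{proof}

Part~(1) of Theorem~\ref{t:intro} follows from Theorem~\ref{t:main} and Proposition~\ref{p:moves}.
In part~(2), Taylor's formula shows that Proposition~\ref{p:growth} applies with $\alpha=2$, so this part follows from Corollary~\ref{c:regular}.

Our last result shows that neither another schedule nor more steps per level can improve the product of cost and variance.

\begin{theorem}\label{t:schedules}
Let $U$ be $(\alpha,m)$-regular, let $\pi_\eta$ be $\rho$-separated, and suppose that Assumption~\ref{a:moves} and~\eqref{e:init} hold.
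There are $c,\bar\eta>0$, depending only on $d,\alpha,m,C_U,\Gamma$ and $\rho$, such that the following holds if $\eta\le\bar\eta$.
For every schedule $1=\eta_1>\dots>\eta_M=\eta$ and all integers $n_k\ge1$, ASMC with $P_k=(P_{\eta_k})^{n_k}$ satisfies
\[
  \liminf_{N\to\infty}\ \Big(N\sum_{k=1}^Mn_k\Big)\max_{i=1,2}\E\Err(h_i)^2\ge c\log^2(1/\eta).
\]
\end{theorem}

\begin{remark}[Wells of nearly equal depth]
Let $U\in C^2(\T^d)$ satisfy $\min U=0$, $\|\nabla^2U\|\le\Lambda$ and $U\ge c_1\dist(\cdot,S)^2$, where $S$ is a set of $J$ points, such as the set of all local minima.
Comparison with Gaussian integrals gives~\eqref{e:regular} with $\alpha=2$, $m=0$ and $C_U=C_U(d,\Lambda,c_1,J)$.
So the upper bounds are uniform as the depths of the wells approach each other.
\end{remark}

\begin{remark}[Flat wells]
Let $U\in C^2(\T^d)$ be comparable to $\dist(\cdot,S)^4$, where $2\le\#S<\infty$, and use any of the three kernels with $\alpha=2$.
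Then $W_k\asymp\eta_k^{-d/4}$, and the probabilities in~\eqref{e:V2} and~\eqref{e:Vinf} are both comparable to $\min\{1,\eta_k^{d/2}\eta^{-d/4}\}$.
The upper bound follows from $\pi_n\le1/Z_\eta$.
For the lower bound, a ball of radius $\eta^{1/4}$ around a point of $S$ has $\pi_\eta$-mass bounded below; cut it into pieces of diameter at most $\ell_k$ and use the Cauchy--Schwarz inequality.
Summing over $k$ gives $\V_2\asymp\V_\infty\asymp\eta^{-d/8}$.
By Theorem~\ref{t:main}(3), these moves therefore have a variance whose exponent grows with the dimension.
By Corollary~\ref{c:regular}, RWM with $\alpha=4$ replaces $\eta^{-d/8}$ by $\log(1/\eta)$.
\end{remark}

\subsubsection*{Computational complexity}
With RWM the algorithm evaluates $U$ at $N(M+1)$ points, and with MALA it also evaluates $\nabla U$ there.
Resampling takes $O(N)$ operations per level.
In the setting of Corollary~\ref{c:regular}, accuracy $\delta$ with probability $1-\vartheta$ therefore costs
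\[
  O\big(\delta^{-2}\log^2(1/\eta)\log(2/\vartheta)\big)
\]
evaluations and operations.
By Theorem~\ref{t:main}(1), one sample within $\delta$ of $\pi_\eta$ in total variation costs $O(\delta^{-1}\log^2(1/\eta))$.
This answers the complexity question of~\cite{HIS} for Metropolis adjusted discretizations.

We do not treat unadjusted discretizations.
We also do not track the dependence on $d$, which is at least exponential in our proof.
The lower bounds concern ASMC only, and Theorem~\ref{t:schedules} is asymptotic in $N$.

\section{Error estimates for a general energy (Theorem~\ref{t:main})}\label{s:mainproof}

\subsection{Notation and convention}

Constants $C,c>0$ may change between occurrences, and depend only on the parameters allowed in the theorem being proved.
The $L^\infty$ norm always means the supremum, and $\|\cdot\|_q$ is the $L^q(\Prob)$ norm.
For $0\le k<M$ and $k\le n\le M$ define
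\[
  r_k=\frac{\pi_{k+1}}{\pi_k},\qquad Q_kf=r_k\,P_{k+1}f,\qquad Q_{k,n}=Q_kQ_{k+1}\cdots Q_{n-1},
\]
and let $Q_{n,n}$ be the identity for every $n\le M$.
Since $P_k$ preserves $\pi_k$, we have $\pi_k(Q_{k,n}f)=\pi_n(f)$.
With $\bar h=h-\pi_M(h)$, put
\[
  b_k=\max_{k\le n\le M}\|Q_{k,n}1\|_{L^\infty},\qquad
  \mathcal B=\sum_{k=0}^Mb_k,\qquad
  \sigma^2(h)=\sum_{k=0}^M\|Q_{k,M}\bar h\|_{L^2(\pi_k)}^2 .
\]

\subsection{The main lemmas}

The first lemma reduces the problem to estimates on $Q_{k,n}$.
It does not use Assumptions~\ref{a:energy} and~\ref{a:moves} or condition~\eqref{e:schedule}.

\begin{lemma}\label{l:particle}
Suppose each $r_k$ is bounded and each $P_k$ preserves $\pi_k$.
There is an absolute constant $C$ such that, for $\|h\|_\osc\le1$ and $q\ge2$,
\begin{equation}\label{e:moments}
  \|\Err(h)\|_q\le C\sqrt{\frac{q\mathcal B}N},\qquad |\E\Err(h)|\le\frac{C\mathcal B}N .
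\end{equation}
If $N\ge C\mathcal B$, then also
\begin{equation}\label{e:twosided}
  \frac{\sigma^2(h)}{8N}-\frac{C\mathcal B^2}{N^2}\le\E\Err(h)^2\le\frac8N\sum_{k=0}^M\|Q_{k,M}1\|^2_{L^2(\pi_k)} .
\end{equation}
\end{lemma}

Fix $1\le n\le M$.
The \emph{heating chain from level $n$} is the Markov chain $X_n,X_{n-1},\dots,X_0$ in which $X_n\sim\pi_n$ and $X_{k-1}$ is drawn from $P_k(X_k,\cdot)$.
If the kernels are reversible, then for bounded $f,g$ and $k<n$,
\[
  \pi_k(g\,Q_{k,n}f)=\pi_{k+1}\big(g\,P_{k+1}Q_{k+1,n}f\big)=\pi_{k+1}\big((P_{k+1}g)\,Q_{k+1,n}f\big).
\]
Iterating, we obtain
\begin{equation}\label{e:duality}
  \pi_k(g\,Q_{k,n}f)=\E\big[g(X_k)f(X_n)\big].
\end{equation}
In particular, the law of $X_k$ is $(Q_{k,n}1)\pi_k$.
Each step of the chain obeys the following bound.

\begin{lemma}\label{l:step}
Assume~\eqref{e:gauss}, and let $Y\sim P_\epsilon(x,\cdot)$.
There is a random variable $\zeta\ge0$ with $\E e^\zeta\le C(d,\Gamma)$ such that
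\[
  U(Y)\le U(x)+2\epsilon\zeta,\qquad |Y-x|^2\le\Gamma\ell_\epsilon^2\Big(2\zeta+\frac{U(x)}\epsilon\Big).
\]
\end{lemma}

To measure a finite positive measure $\nu$ at the resolution of level $k\ge1$, define for $s\in\{2,\infty\}$
\[
  [\nu]_{k,s}=W_k^{1-1/s}\,\ell_k^{-d/s}\,\big\|\nu\big(B(\cdot,\ell_k)\big)\big\|_{L^s(dx)} .
\]
This quantity is finite, and is monotone, homogeneous and subadditive in $\nu$.

\begin{lemma}\label{l:norms}
For $s\in\{2,\infty\}$, $R\ge1$, $r>0$ and bounded $g\ge0$,
\begin{gather}
  \big\|\nu(B(\cdot,Rr))\big\|_{L^s(dx)}\le CR^d\big\|\nu(B(\cdot,r))\big\|_{L^s(dx)},\label{e:cover}\\
  [g\pi_k]_{k,s}\le C\|g\|_{L^s(\pi_k)},\label{e:young}\\
  [\nu]_{k,2}^2\asymp W_k\,(\nu\otimes\nu)\{|x-y|\le\ell_k\}.\label{e:collision}
\end{gather}
The constants depend only on $d$.
\end{lemma}

The next two lemmas are the core of the argument, and both assume the hypotheses of Theorem~\ref{t:main}.
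The first says that, at resolution $\ell_k$, the heating chain is as concentrated as its starting law.

\begin{lemma}\label{l:locality}
Let $1\le k\le n\le M$, and consider the heating chain from level $n$.
Let $\nu_k$ be the law of $X_k$, and put
\[
  D_k=1+\frac{|X_k-X_n|}{\ell_k},\qquad \hat\nu_k(F)=\E\big[D_k\one_F(X_k)\big].
\]
Then $\E D_k\le C$, and for $s\in\{2,\infty\}$,
\begin{gather}
  [\nu_k]_{k,s}\le[\hat\nu_k]_{k,s}\le C\big(1+[\pi_n]_{k,s}\big),\label{e:locupper}\\
  [\pi_n]_{k,s}\le C\big(1+[\nu_k]_{k,s}\big).\label{e:loclower}
\end{gather}
\end{lemma}

The second says that concentration on finer scales is damped at each level.

\begin{lemma}\label{l:smoothing}
There is $\theta=\theta(a,\lambda)\in(0,1)$ such that, for $2\le k\le M$, $s\in\{2,\infty\}$ and bounded $u\ge0$,
\[
  \|Q_{k-1}u\|_{L^s(\pi_{k-1})}\le\theta\|u\|_{L^s(\pi_k)}+C[u\pi_k]_{k,s}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{t:main}}

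We now deduce the theorem, leaving the lemmas to Sections~\ref{s:particle} and~\ref{s:heating}.

\begin{proof}
\emph{Step 1: Bounds on $Q_{k,n}1$.}
Fix $n\ge1$ and let $u_k=Q_{k,n}1$.
Then $u_n=1$, $u_{k-1}=Q_{k-1}u_k$, and $u_k\pi_k=\nu_k$ by~\eqref{e:duality}.
Lemma~\ref{l:smoothing} and~\eqref{e:locupper} give
\[
  \|u_{k-1}\|_{L^s(\pi_{k-1})}\le\theta\|u_k\|_{L^s(\pi_k)}+C\big(1+[\pi_n]_{k,s}\big),\qquad 2\le k\le n .
\]
Hence, for $1\le k\le n$,
\begin{equation}\label{e:propagator}
  \|Q_{k,n}1\|_{L^s(\pi_k)}\le C\sum_{j=k}^n\theta^{j-k}\big(1+[\pi_n]_{j,s}\big).
\end{equation}
At level $0$, condition~\eqref{e:init} gives $\|u_0\|_{L^s(\pi_0)}\le C_0\|u_1\|_{L^s(\pi_1)}$.
For $s=\infty$, take the maximum over $n$ in~\eqref{e:propagator} and sum over $k$.
For $s=2$, take $n=M$ and use Young's inequality for sequences and~\eqref{e:collision}.
The results are
\begin{equation}\label{e:BV}
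  \mathcal B\le C\V_\infty,\qquad \sum_{k=0}^M\|Q_{k,M}1\|_{L^2(\pi_k)}^2\le C\V_2 .
\end{equation}

\emph{Step 2: Parts (1) and (2).}
Part~(2) follows from~\eqref{e:twosided} and~\eqref{e:BV}.
The output points are exchangeable, so $\E\Err(h)=\E h(x^1)-\pi_\eta(h)$, and~\eqref{e:moments} gives the total variation bound.
Next, $\|\Err(h)\|_q\le C\sqrt{q\V_\infty/N}$ for $q\ge2$.
Put $q=N\delta^2/(e^2C^2\V_\infty)$.
If $q\ge2$, Markov's inequality gives $\Prob(|\Err(h)|\ge\delta)\le e^{-q}$.
If $q<2$, then $2e^{-q/3}>1$.
In both cases the probability is at most $2e^{-q/3}$, which proves part~(1).

\emph{Step 3: An inequality for separated targets.}
Define
\[
  \phi_k=\Big(\sum_{i=1}^2(Q_{k,M}\bar h_i)^2\Big)^{1/2},\qquad v_k=\pi_k(\phi_k^2).
\]
Since $\bar h_1\le-\rho$ on $\Omega_2$,
\begin{equation}\label{e:vk}
  \sigma^2(h_1)+\sigma^2(h_2)=\sum_{k=0}^Mv_k,\qquad v_M\ge\rho^3 .
\end{equation}
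At every point at least one of $h_1,h_2$ vanishes.
If $h_i(y)=0$, then $-\bar h_i(x)\ge\rho-2|x-y|/\rho$ for all $x$.
Split a given set $F$ into disjoint sets $F_1,F_2$ with $h_i=0$ on $F_i$.
Apply~\eqref{e:duality} with $n=M$, $f=-\bar h_i$ and $g=\one_{F_i}$, and add over $i$.
This yields
\begin{equation}\label{e:key}
  \int_F\phi_k\,d\pi_k\ge\rho\,\Prob(X_k\in F)-\frac2\rho\,\E\big[|X_k-X_M|\,\one_F(X_k)\big].
\end{equation}
This step used only reversibility, so~\eqref{e:vk} and~\eqref{e:key} hold for every schedule.

\emph{Step 4: Part (3).}
Let $k\ge1$.
Taking $F=\X$ in~\eqref{e:key} and using $\E D_k\le C$ gives
\begin{equation}\label{e:low1}
  \sqrt{v_k}\ge\rho-C\ell_k .
\end{equation}
Moreover, \eqref{e:key} implies the inequality of measures $\rho\nu_k\le\phi_k\pi_k+(2\ell_k/\rho)\hat\nu_k$.
Combining it with~\eqref{e:loclower}, \eqref{e:young} and~\eqref{e:locupper}, we get
\begin{equation}\label{e:low2}
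  [\pi_M]_{k,2}\le C\big(1+\sqrt{v_k}\big)+C\ell_k[\pi_M]_{k,2}.
\end{equation}
By~\eqref{e:low1} and~\eqref{e:low2}, there is a constant $\ell_*>0$ such that $1+[\pi_M]_{k,2}^2\le Cv_k$ whenever $\ell_k\le\ell_*$.
By~\eqref{e:schedule}, at most $C$ levels have $\ell_k>\ell_*$.
Each of them contributes at most $1+\ell_*^{-d}\int e^{-U}dx\le Cv_M$ to $\V_2$.
Thus~\eqref{e:collision} and~\eqref{e:vk} give $\sigma^2(h_1)+\sigma^2(h_2)\ge c\V_2$.

If $N\ge C'\V_\infty^2/\V_2$, then $N\ge C'\V_\infty$.
For large $C'$ we may therefore use~\eqref{e:twosided} and~\eqref{e:BV}, and obtain
\[
  \max_{i=1,2}\E\Err(h_i)^2\ge\frac{c\V_2}N-\frac{C\V_\infty^2}{N^2}\ge\frac{c\V_2}{2N}.\qedhere
\]
\end{proof}

\section{A lower bound for arbitrary schedules (Theorem~\ref{t:schedules})}\label{s:schedules}

The heating chain gains energy $O(\epsilon)$ in a step at temperature $\epsilon$.
After a large gap in the schedule it therefore occupies a set of small Gibbs measure, which forces a large variance.

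\begin{proof}[Proof of Theorem~\ref{t:schedules}]
Write $L=\log(1/\eta)$, $T=\sum_kn_k$ and $\kappa=(d-m)/\alpha>0$.
The ratios $r_k$ are bounded, so $\mathcal B$ is finite.
By~\eqref{e:twosided} and~\eqref{e:vk} it suffices to prove
\begin{equation}\label{e:goal}
  T\sum_kv_k\ge cL^2 .
\end{equation}
Since $v_M\ge\rho^3$, we may assume $T\le L^2$.

\emph{Step 1: Energy and displacement.}
For $0\le k<M$ put $H_k=\sum_{j>k}n_j\eta_j$, so that $H_k\ge\eta$.
The heating chain from level $M$ passes from $X_j$ to $X_{j-1}$ in $n_j$ steps of $P_{\eta_j}$.
Its initial mean energy is at most $C\eta$, by~\eqref{e:jensen} and~\eqref{e:regular}.
By Lemma~\ref{l:step}, its mean energy before and after each of these $n_j$ steps is at most $C_2H_{j-1}\le C_2T\eta_j$, for a constant $C_2$.
By the same lemma, each of these steps has mean length at most $C\sqrt T\ell_j$.
Thus
\[
  \E U(X_k)\le C_2H_k,\qquad \E|X_k-X_M|\le CT^{3/2}\ell_{k+1}.
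\]

\emph{Step 2: The variance at one level.}
Let $k_0$ be the largest index with $\eta_{k_0}\ge\sqrt\eta$, so that $1\le k_0<M$.
For $k_0\le k<M$ we have $\E|X_k-X_M|\le CL^3\eta^{1/(2\alpha)}$, which is at most $\rho^2/8$ if $\bar\eta$ is small.
The set $F=\{U\le2C_2H_k\}$ satisfies $\Prob(X_k\in F)\ge1/2$.
So~\eqref{e:key} and the Cauchy--Schwarz inequality give $v_k\pi_k(F)\ge\rho^2/16$.
For $0<t\le\eta_k$, condition~\eqref{e:regular} gives
\[
  \pi_k\{U\le t\}\le\frac{|\{U\le t\}|}{Z_{\eta_k}}\le\frac{eZ_t}{Z_{\eta_k}}\le C\Big(\frac t{\eta_k}\Big)^\kappa .
\]
Using also $\pi_k(F)\le1$, we conclude that $v_k\ge cz_k^\kappa$, where $z_k=1+\eta_k/H_k$.

\emph{Step 3: Summation.}
Since $H_{k-1}/H_k=1+n_k\eta_k/H_k\le n_kz_k$,
\[
  \log\frac{H_{k-1}}{H_k}\le\sqrt{n_k}+\frac2\kappa z_k^{\kappa/2}\le C\sqrt{n_kv_k},\qquad k_0\le k<M .
\]
The left side telescopes, with $H_{k_0-1}\ge\sqrt\eta$ and $H_{M-1}\le L^2\eta$.
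Therefore
\[
  \frac L2-2\log L\le C\sum_{k=k_0}^{M-1}\sqrt{n_kv_k}\le C\Big(T\sum_kv_k\Big)^{1/2}.
\]
This proves~\eqref{e:goal} when $\bar\eta$ is small.
\end{proof}

\section{The particle error (Lemma~\ref{l:particle})}\label{s:particle}

We first estimate the unnormalized particle measures, which form martingales, and then remove the normalization.

\begin{proof}[Proof of Lemma~\ref{l:particle}]
\emph{Step 1: The martingales.}
Let $\mathcal F_k$ be generated by the particles up to level $k$, with $\mathcal F_{-1}$ trivial.
Put
\[
  \mu_k=\frac1N\sum_{i=1}^N\delta_{x_k^i},\qquad A_k=\prod_{j<k}\mu_j(r_j),\qquad\gamma_k=A_k\mu_k .
\]
The variable $A_k=\gamma_k(1)$ is bounded and $\mathcal F_{k-1}$-measurable.
Given $\mathcal F_{k-1}$, the points $x_k^i$ are independent with a common law $\Phi_k$.
Here $\Phi_0=\pi_0$, and $A_k\Phi_k(g)=\gamma_{k-1}(Q_{k-1}g)$ for $k\ge1$.
Fix $n\le M$ and a bounded $f$.
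It follows that
\[
  \mathsf M_{-1}^f=\pi_n(f),\qquad \mathsf M_k^f=\gamma_k(Q_{k,n}f)\quad(0\le k\le n)
\]
is a martingale ending at $\gamma_n(f)$, with
\begin{equation}\label{e:increment}
  \mathsf M_k^f-\mathsf M_{k-1}^f=\frac{A_k}N\sum_{i=1}^N\big(Q_{k,n}f(x_k^i)-\Phi_k(Q_{k,n}f)\big).
\end{equation}
In particular $\E\gamma_n(f)=\pi_n(f)$.
Since $\gamma_M(\bar h)=A_M\Err(h)$, we also have
\begin{equation}\label{e:normalize}
  \Err(h)=\gamma_M(\bar h)+(1-A_M)\Err(h),\qquad |\Err(h)|\le1,\qquad|\bar h|\le1 .
\end{equation}

\emph{Step 2: Moments.}
We use the Burkholder--Rosenthal inequality in the form of \cite[Theorem~4.1]{Pin}.
It provides an absolute constant $C$ such that, for martingale differences $d_j$ in a filtration $(\mathcal G_j)$ and $q\ge2$,
\[
  \Big\|\sum_jd_j\Big\|_q\le C\sqrt q\,\Big\|\sum_j\E[d_j^2\mid\mathcal G_{j-1}]\Big\|_{q/2}^{1/2}+Cq\,\Big\|\max_j|d_j|\Big\|_q .
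\]
Let $|f|\le1$, and apply this to the individual summands in~\eqref{e:increment}, revealing the particles one at a time.
Since $|Q_{k,n}f|\le Q_{k,n}1\le b_k$, every difference is bounded by $\frac2N\sum_kb_kA_k$.
The sum of the conditional variances is at most
\[
  \frac1N\sum_{k=0}^nb_kA_k^2\,\Phi_k(Q_{k,n}1)=\frac1N\sum_{k=0}^nb_kA_k\,\E[A_n\mid\mathcal F_{k-1}].
\]
Let $A^*=\max_{k\le M}\|A_k\|_q$, which is finite.
By the Minkowski and H\"older inequalities, the last display has $L^{q/2}$ norm at most $(A^*)^2\mathcal B/N$.
Therefore
\[
  \|\gamma_n(f)-\pi_n(f)\|_q\le CA^*\Big(\sqrt{\frac{q\mathcal B}N}+\frac{q\mathcal B}N\Big).
\]
If $q\mathcal B/N\le c_*$ for a small absolute constant $c_*$, the choice $f=1$ gives $A^*\le1+A^*/2$, so $A^*\le2$.
Thus
\begin{equation}\label{e:gammamoment}
  \|\gamma_n(f)-\pi_n(f)\|_q\le C\sqrt{\frac{q\mathcal B}N}\qquad\text{if }|f|\le1\text{ and }\frac{q\mathcal B}N\le c_* .
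\end{equation}
With~\eqref{e:normalize}, this gives the first bound in~\eqref{e:moments} when $q\mathcal B/N\le c_*$.
Otherwise that bound follows from $|\Err(h)|\le1$.
Also $\E\Err(h)=\E[(1-A_M)\Err(h)]$.
The second bound follows from the Cauchy--Schwarz inequality if $2\mathcal B/N\le c_*$, and is trivial otherwise.

\emph{Step 3: Second moments.}
Assume $N\ge\max\{2,4/c_*\}\mathcal B$, and put $\beta_k(g)=\E[A_k\gamma_k(g)]$.
Computing the conditional covariance of the increments~\eqref{e:increment} gives
\begin{equation}\label{e:product}
  \E\big[\mathsf M_k^f\mathsf M_k^g\big]=\Big(1-\frac1N\Big)\E\big[\mathsf M_{k-1}^f\mathsf M_{k-1}^g\big]+\frac1N\beta_k\big(Q_{k,n}f\cdot Q_{k,n}g\big).
\end{equation}
As $b_k\ge1$, we have $N\ge2(M+1)$, and hence $(1-1/N)^{M+1}\ge1/2$.
Take $f=1$ and a bounded $g\ge0$, so that $\E[\mathsf M_n^f\mathsf M_n^g]=\beta_n(g)$.
Iterating~\eqref{e:product} yields
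\[
  \frac12\pi_n(g)\le\beta_n(g)\le\pi_n(g)+\frac1N\sum_{k=0}^nb_k\,\beta_k(Q_{k,n}g).
\]
Let $K_*$ be the least constant with $\beta_n\le K_*\pi_n$ for all $n$.
It is finite because the $A_n$ are bounded.
The last display gives $K_*\le1+K_*\mathcal B/N\le1+K_*/2$.
Hence
\begin{equation}\label{e:beta}
  \tfrac12\pi_n\le\beta_n\le2\pi_n,\qquad 0\le n\le M .
\end{equation}

Now take $n=M$ and $g=f$ with $|f|\le1$.
By~\eqref{e:product} and~\eqref{e:beta},
\[
  \var\gamma_M(f)\le\frac2N\sum_{k=0}^M\|Q_{k,M}1\|^2_{L^2(\pi_k)} .
\]
Using this in~\eqref{e:normalize}, with $f=\bar h$ and $f=1$, proves the upper bound in~\eqref{e:twosided}.
For $f=g=\bar h$ the martingale starts at $0$, so~\eqref{e:product} and~\eqref{e:beta} give $\E\gamma_M(\bar h)^2\ge\sigma^2(h)/(4N)$.
On the other hand, by~\eqref{e:normalize}, \eqref{e:gammamoment} and~\eqref{e:moments},
\[
  \E\gamma_M(\bar h)^2\le2\E\Err(h)^2+2\|A_M-1\|_4^2\|\Err(h)\|_4^2\le2\E\Err(h)^2+\frac{C\mathcal B^2}{N^2}.
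\]
This proves the lower bound in~\eqref{e:twosided}.
\end{proof}

\section{Estimates for the heating chain (Lemmas~\ref{l:step}--\ref{l:smoothing})}\label{s:heating}

Assumption~\ref{a:energy} gives $\partial_\epsilon\log Z_\epsilon=\epsilon^{-2}\pi_\epsilon(U)\le C_E/\epsilon$.
Integrating, we find that for $1\le k\le n\le M$,
\begin{equation}\label{e:ratio}
  \frac{\pi_n}{\pi_k}\le\Big(\frac{\eta_k}{\eta_n}\Big)^{C_E}\exp\Big(-\Big(1-\frac{\eta_n}{\eta_k}\Big)\frac U{\eta_n}\Big).
\end{equation}

\subsection{Preliminary bounds (Lemmas~\ref{l:step} and~\ref{l:norms})}

\begin{proof}[Proof of Lemma~\ref{l:step}]
Put
\[
  \zeta=\Big(\frac{U(Y)-U(x)}{2\epsilon}+\frac{|Y-x|^2}{2\Gamma\ell_\epsilon^2}\Big)_+ .
\]
Both inequalities follow from this definition and $U\ge0$.
Since $\zeta=0$ when $Y=x$, the bound~\eqref{e:gauss} gives
\[
  \E e^\zeta\le1+\frac\Gamma{\ell_\epsilon^d}\int_\X\exp\Big(-\frac{|x-y|^2}{2\Gamma\ell_\epsilon^2}\Big)dy\le C(d,\Gamma).\qedhere
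\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:norms}]
A ball of radius $Rr$ is covered by $CR^d$ translates of a ball of radius $r$.
Translation invariance of Lebesgue measure then gives~\eqref{e:cover}.
By Young's inequality and $\pi_k\le1/Z_{\eta_k}$,
\[
  \big\|(g\pi_k)(B(\cdot,\ell_k))\big\|_{L^s(dx)}\le C\ell_k^d\|g\pi_k\|_{L^s(dx)}\le C\ell_k^dZ_{\eta_k}^{1/s-1}\|g\|_{L^s(\pi_k)},
\]
which is~\eqref{e:young}.
Finally,
\[
  \int_\X\nu(B(z,r))^2\,dz=\iint|B(x,r)\cap B(y,r)|\,\nu(dx)\,\nu(dy).
\]
For $r=\ell_k\le1$ the integrand on the right is at least $c\ell_k^d\one_{\{|x-y|\le\ell_k\}}$.
For $r=\ell_k/2$ it is at most $C\ell_k^d\one_{\{|x-y|\le\ell_k\}}$.
Together with~\eqref{e:cover} for $R=2$, this proves~\eqref{e:collision}.
\end{proof}

\subsection{Locality of the heating chain (Lemma~\ref{l:locality})}

A chain that starts at high energy may travel far downhill.
We show that the mass of such starting points is dominated by $\pi_k$, which is harmless by~\eqref{e:young}.

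\begin{proof}[Proof of Lemma~\ref{l:locality}]
Let $q=d+2$ and $w(x)=\E[D_k^q\mid X_n=x]$.

\emph{Step 1: A weighted bound.}
We claim that, for a constant $C_3\ge1$,
\begin{equation}\label{e:weight}
  w\,\pi_n\le C_3(\pi_n+\pi_k).
\end{equation}
For $k=n$ we have $w=1$, so assume $l=n-k\ge1$.
Condition on $X_n=x$, and write $t=U(x)/\eta_n$.
Lemma~\ref{l:step} and~\eqref{e:schedule} give, for $k<j\le n$,
\[
  \|U(X_j)\|_q\le U(x)+C\sum_{i>j}\eta_i\le\eta_j\big(\lambda^{-(n-j)}t+C\big).
\]
The second inequality of Lemma~\ref{l:step} then gives
\[
  \big\||X_{j-1}-X_j|\big\|_q\le C\ell_j\big(1+\lambda^{-(n-j)/2}\sqrt t\big).
\]
Sum over $j$, using $\ell_j\le\lambda^{-(j-k)/\alpha}\ell_k$ and $\alpha\ge1$.
We obtain
\[
  \|D_k\|_q\le C\big(1+l\lambda^{-l/(2\alpha)}\sqrt t\big),\qquad\text{and so}\qquad w(x)\le C(1+t/l)^{q/2}.
\]
Let $\varsigma=1-1/\lambda$.
Since $\lambda_*^{C_E}\le3/2<e$, inequality~\eqref{e:ratio} gives $\pi_n(x)\le e^{l-\varsigma t}\pi_k(x)$.
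If $t\le2l/\varsigma$, then $w(x)\le C$.
Otherwise,
\[
  w(x)\pi_n(x)\le C(1+t)^{q/2}e^{-\varsigma t/2}\pi_k(x)\le C\pi_k(x).
\]
This proves~\eqref{e:weight}.
Integrating it gives $\E D_k\le\E D_k^q\le2C_3$.

\emph{Step 2: Proof of~\eqref{e:locupper}.}
The first inequality holds because $D_k\ge1$.
If $X_k\in B(y,\ell_k)$, then $1+|X_n-y|/\ell_k\le2D_k$.
Hence
\[
  D_k\one_{B(y,\ell_k)}(X_k)\le2^{d+1}D_k^{d+2}\Big(1+\frac{|X_n-y|}{\ell_k}\Big)^{-d-1}.
\]
Take expectations, use~\eqref{e:weight}, and split the integral into dyadic annuli.
This gives
\[
  \hat\nu_k\big(B(y,\ell_k)\big)\le C\sum_{i\ge0}2^{-i(d+1)}(\pi_n+\pi_k)\big(B(y,2^i\ell_k)\big).
\]
By~\eqref{e:cover}, $[\hat\nu_k]_{k,s}\le C([\pi_n]_{k,s}+[\pi_k]_{k,s})$.
By~\eqref{e:young}, $[\pi_k]_{k,s}\le C$.

\emph{Step 3: Proof of~\eqref{e:loclower}.}
Where $w>2C_3$, inequality~\eqref{e:weight} forces $\pi_n\le\pi_k$.
Where $w(x)\le2C_3$, Markov's inequality gives $\Prob(D_k\le4C_3\mid X_n=x)\ge1/2$.
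Therefore
\[
  \pi_n\big(B(y,\ell_k)\big)\le\pi_k\big(B(y,\ell_k)\big)+2\nu_k\big(B(y,4C_3\ell_k)\big).
\]
Now~\eqref{e:cover} and~\eqref{e:young} give~\eqref{e:loclower}.
\end{proof}

\subsection{Damping of fine scales (Lemma~\ref{l:smoothing})}

At high energy the importance weight is less than $1$.
At low energy it may exceed $1$, but a fixed fraction of the kernel has a bounded density, and removing that fraction outweighs the excess.

\begin{proof}[Proof of Lemma~\ref{l:smoothing}]
Write $\epsilon=\eta_k$, $r=r_{k-1}$ and $K=2C_E+1$.

\emph{Step 1: Splitting the kernel.}
By Lemma~\ref{l:step} and Markov's inequality, there is a constant $R\ge K$ with the following property.
If $U(x)\le K\epsilon$ and $Y\sim P_k(x,\cdot)$, then with probability at least $1-a/2$ both $U(Y)\le R\epsilon$ and $|Y-x|\le R\ell_k$.
Let $P''$ be the kernel with density
\[
  p''(x,y)=p_\epsilon(x,y)\,\one\{U(x)\le K\epsilon,\ U(y)\le R\epsilon,\ |x-y|\le R\ell_k\},
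\]
and let $P'=P_k-P''$.
Then $0\le P'\le P_k$, and~\eqref{e:accept} gives $P'1\le1-a/2$ on $\{U\le K\epsilon\}$.

\emph{Step 2: The part $P'$.}
Let $\omega=\eta_{k-1}/\eta_k$, which lies in $[\lambda,3/2]$.
By~\eqref{e:ratio} and~\eqref{e:schedule}, $r\le\omega^{C_E}\le1+a/2$ everywhere.
Since $\log\omega\le2(1-1/\omega)$, inequality~\eqref{e:ratio} also gives $r\le e^{-(1-1/\lambda)}$ on $\{U>K\epsilon\}$.
Thus
\[
  r\,P'1\le\theta^2:=\max\big\{1-a^2/4,\ e^{-(1-1/\lambda)}\big\}<1
\]
on all of $\X$.
It follows that $\|rP'u\|_{L^\infty}\le\theta\|u\|_{L^\infty}$.
By the Cauchy--Schwarz inequality and the invariance of $\pi_k$, also
\[
  \|rP'u\|^2_{L^2(\pi_{k-1})}=\pi_k\big(r(P'u)^2\big)\le\pi_k\big(r\,P'1\cdot P'(u^2)\big)\le\theta^2\pi_k(u^2).
\]

\emph{Step 3: The part $P''$.}
The bound~\eqref{e:gauss} implies
\[
  p_\epsilon(x,y)\le\Gamma W_k\,e^{(U(x)+U(y))/(2\epsilon)}\pi_k(y).
\]
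Therefore $P''u(x)\le\Gamma e^RW_k\,(u\pi_k)(B(x,R\ell_k))$.
Using $r\le3/2$ and~\eqref{e:cover}, we get $\|rP''u\|_{L^\infty}\le C[u\pi_k]_{k,\infty}$.
Using also $\pi_k\le1/Z_{\eta_k}$, we get
\[
  \|rP''u\|_{L^2(\pi_{k-1})}^2\le\frac{CW_k^2}{Z_{\eta_k}}\int_\X(u\pi_k)\big(B(x,\ell_k)\big)^2dx=C[u\pi_k]_{k,2}^2 .
\]
Since $Q_{k-1}u=rP'u+rP''u$, the lemma follows.
\end{proof}

\section{Verification of the assumptions (Propositions~\ref{p:moves} and~\ref{p:growth})}\label{s:verify}

\subsection{The three kernels (Proposition~\ref{p:moves})}

\begin{proof}
It suffices to check~\eqref{e:balance}--\eqref{e:accept} on $\R^d$, with $e^{-U/\epsilon}$ in place of $\pi_\epsilon$.
Indeed, the density on the torus is the sum of $p_\epsilon(x,y+z)$ over $z\in\mathbb Z^d$.
Summing preserves~\eqref{e:balance} and~\eqref{e:accept}.
It preserves~\eqref{e:gauss}, with a larger $\Gamma$, because for $\ell\le1$
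\[
  \sum_{z\in\mathbb Z^d}e^{-|v+z|^2/(\Gamma\ell^2)}\le C(d,\Gamma)\max_{z\in\mathbb Z^d}e^{-|v+z|^2/(2\Gamma\ell^2)} .
\]
Let $g$ be the centered Gaussian density with covariance $2\tau\ell_\epsilon^2I$, and write $v=y-x$.

\emph{RWM.}
Here $p_\epsilon(x,y)=g(v)\min\{1,e^{(U(x)-U(y))/\epsilon}\}$, which satisfies~\eqref{e:balance}.
The inequality $\min\{1,t\}\le\sqrt t$ gives~\eqref{e:gauss}.
If $U(x)\le(2C_E+1)\epsilon$ and $|v|\le\ell_\epsilon$, then~\eqref{e:rough} gives $p_\epsilon(x,y)\ge c\ell_\epsilon^{-d}$.
This proves~\eqref{e:accept}.

From now on let $\|\nabla^2U\|\le\Lambda$ and $\alpha=2$.
Taylor's formula gives
\[
  0\le U\big(x-\Lambda^{-1}\nabla U(x)\big)\le U(x)-\frac{|\nabla U(x)|^2}{2\Lambda}.
\]
So if $U(x)\le(2C_E+1)\epsilon$ and $|v|\le\sqrt\epsilon$, then
\begin{equation}\label{e:taylor}
  |\nabla U(x)|+|\nabla U(y)|\le C\sqrt\epsilon,\qquad U(y)\le C\epsilon .
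\end{equation}
In particular~\eqref{e:rough} holds.

\emph{MALA.}
The density is
\[
  p_\epsilon(x,y)=\min\big\{g(v+\tau\nabla U(x)),\ e^{(U(x)-U(y))/\epsilon}g(v-\tau\nabla U(y))\big\}.
\]
It satisfies~\eqref{e:balance}, and~\eqref{e:taylor} gives~\eqref{e:accept} as before.
For~\eqref{e:gauss}, bound the minimum by the geometric mean, and note that $\tau\Lambda\le1$ implies
\[
  |v+\tau\nabla U(x)|^2+|v-\tau\nabla U(y)|^2\ge\tfrac12\big|2v+\tau(\nabla U(x)-\nabla U(y))\big|^2\ge\tfrac12|v|^2 .
\]

\emph{The Langevin kernel.}
The drift is Lipschitz, so Girsanov's theorem and It\^o's formula give the classical representation
\[
  p_\epsilon(x,y)=g(v)\,e^{(U(x)-U(y))/(2\epsilon)}\;\E\exp\int_0^\tau\Big(\frac{\Delta U}2-\frac{|\nabla U|^2}{4\epsilon}\Big)(\mathsf b_t)\,dt .
\]
Here $\mathsf b$ is the bridge of $\sqrt{2\epsilon}\,W$ from $x$ to $y$ in time $\tau$.
The expectation is symmetric in $x,y$ and is at most $e^{d\Lambda\tau/2}$.
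This proves~\eqref{e:balance} and~\eqref{e:gauss}, and~\eqref{e:accept} holds with $a=1$.
\end{proof}

\subsection{Regular sets of minimizers (Proposition~\ref{p:growth})}

\begin{proof}
Constants in this proof may depend on $U$.
Let $\kappa=(d-m)/\alpha$, and let $S_r$ be the closed $r$-neighborhood of $S$.

\emph{Step 1: Volumes of sublevel sets.}
Let $S'$ be one of the Ahlfors regular pieces, of dimension $m'$, and take a maximal $r$-separated subset of $S'$, where $r\le1$.
The balls of radius $r/3$ around its points are disjoint, and those of radius $r$ cover $S'$.
Comparing masses, the subset has $\asymp r^{-m'}$ points, and at most $C(R/r)^{m'}$ of them lie in any ball of radius $3R$ with $R\ge r$.
The balls of radius $2r$ around these points cover $S'_r$.
Summing over the pieces, we find that for $0<r\le R\le1$,
\[
  |S_r|\asymp r^{d-m},\qquad|S_r\cap B(x,R)|\le CR^mr^{d-m}.
\]
There is $t_0>0$ such that $S_{ct^{1/\alpha}}\subseteq\{U\le t\}\subseteq S_{Ct^{1/\alpha}}$ for $t\le t_0$.
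Decreasing $t_0$ if necessary, we deduce that $|\{U\le t\}|\asymp t^\kappa$ for $t\le t_0$, and that
\begin{equation}\label{e:sublevel}
  |\{U\le t\}\cap B(x,R)|\le CR^mt^\kappa\qquad\text{for all }t>0,\ R\le1 .
\end{equation}
When $t>t_0$ or $R<Ct^{1/\alpha}$, the bound~\eqref{e:sublevel} follows simply from $|B(x,R)|\le CR^d$.

\emph{Step 2: Regularity.}
For every set $F$,
\begin{equation}\label{e:layer}
  \int_Fe^{-U/\epsilon}dx=\int_0^\infty|\{U\le\epsilon s\}\cap F|\,e^{-s}\,ds .
\end{equation}
For $F=\{U\le t_0\}$ and $\epsilon\le2$, this is comparable to $\epsilon^\kappa$.
The complement of $F$ contributes at most $e^{-t_0/(2\epsilon)}\int e^{-U/4}dx\le C\epsilon^\kappa$ to $Z_\epsilon$.
Hence $Z_\epsilon\asymp\epsilon^\kappa$.
Taking $F=B(x,R)$ in~\eqref{e:layer} and using~\eqref{e:sublevel} gives the second part of~\eqref{e:regular}.

\emph{Step 3: Condition~\eqref{e:rough}.}
Let $U(x)\le(2C_E+1)\epsilon$ and $|x-y|\le\ell_\epsilon$.
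For small $\epsilon$, both points lie within $C\ell_\epsilon$ of $S$, so $U(y)\le C\epsilon$.
For the remaining $\epsilon\le1$, both points lie in a fixed bounded set, on which $U$ is bounded.

\emph{Step 4: Separation.}
If $S$ has more than one point, the union of its $m$-dimensional pieces contains distinct points $z_1,z_2$.
Let $\Omega_i=B(z_i,R)$, where $R=\min\{1,|z_1-z_2|/3\}$.
The counting argument of Step~1 gives $|S_r\cap\Omega_i|\ge cr^{d-m}$ for small $r$.
By~\eqref{e:layer} and $Z_\eta\le C\eta^\kappa$, the masses $\pi_\eta(\Omega_i)$ are bounded below uniformly in $\eta\le1$.
\end{proof}

\end{document}
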